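# Tight Bounds on Maximum Response Time for Splittable and Unit Flows under Endpoint Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow requests arrive online between pairs of capacitated nodes, and the goal is to minimize the maximum response time. Pa, Rajaraman, and Stalfa proved that without resource augmentation, deterministic algorithms have competitive ratio $\Omega(n)$ on $n$ nodes. They obtained ratio $1/\varepsilon$, up to rounding, for splittable jobs with augmentation $1+\varepsilon$, and asked for the optimal tradeoff.

We determine this tradeoff for splittable jobs. For every $\varepsilon>0$ and integer $F\ge2$, the best maximum response time that can be guaranteed online, over all networks and all instances with optimum at most $F$, is exactly $\lceil (F-1)/\varepsilon\rceil$. Randomization does not help. Six nodes already force ratio $1/(6\varepsilon)$ for $\varepsilon<1/6$, and an unbounded ratio without augmentation.

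For unsplittable jobs with unit demands and capacities and integer augmentation $\gamma\ge2$, we give a polynomial-time algorithm with maximum response time $\mathrm{Opt}/(\gamma-1)+O_\gamma(\mathrm{Opt}^{3/4})$. The leading constant is optimal. In particular, augmentation 2 asymptotically matches the optimum, where the previous ratio was 2. We also improve the known asymptotic ratio for general unsplittable demands, without a matching lower bound.

## 1 Introduction

In *Endpoint Capacitated Flow Scheduling* (ECFS), each request must move a given demand between two nodes, and each node can handle only a limited amount of demand per round. The problem models crossbar switches and reconfigurable networks [6, 9, 11]. Requests arrive online. We consider the *maximum response time*, the longest time that any request spends in the system.

Pa, Rajaraman, and Stalfa [11] showed that an online algorithm needs extra capacity to be constant-competitive for this objective, and they gave simple algorithms that use it. Their lower bound does not cover algorithms with extra capacity. Their first open problem is to find the best tradeoff between augmentation and competitive ratio, and in particular to prove lower bounds under augmentation. We solve this problem for maximum response time in the two settings they study: exactly for splittable jobs, and up to a lower-order term for unsplittable jobs with unit demands and capacities.

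### 1.1 Overview of Results & Techniques

Let $\mathrm{Alg}$ be the maximum response time of the online algorithm, and let $\mathrm{Opt}$ be the offline optimum without augmentation. An algorithm has *asymptotic ratio* $\alpha$ if $\mathrm{Alg}\le\alpha\,\mathrm{Opt}+o(\mathrm{Opt})$, where the last term does not depend on the network. In the *unit case*, all demands and capacities equal 1.

**Lower bounds for maximum response time.** In both of our lower bounds, the online algorithm may split jobs across rounds, while the offline schedule does not split them. The first is our main result.

**Theorem 1.** *Let $\varepsilon>0$, and let $F\ge2$ and $c\ge1$ be integers. For every deterministic online algorithm with augmentation $1+\varepsilon$, there is a bipartite instance with unit demands and all capacities equal to $c$ such that*
$$\mathrm{Opt}\le F\qquad\text{and}\qquad \mathrm{Alg}\ge\left\lceil\frac{F-1-1/c}{\varepsilon}\right\rceil .$$

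For $c$ large enough, the bound equals $\lceil(F-1)/\varepsilon\rceil$. The Proportional Allocation algorithm of [11] never exceeds this value when $\mathrm{Opt}\le F$ (Lemma 4.1). Its worst case therefore cannot be improved by even one round, for any $\varepsilon$ and $F$.

The networks in Theorem 1 are large, but a $3\times3$ switch gives the same order of growth.

**Theorem 2.** *Let $\varepsilon\ge0$, and let $h,R$ be positive integers with $R\ge2h$ and $3\varepsilon R<h$. For every deterministic online algorithm with augmentation $1+\varepsilon$, there is a unit instance on $K_{3,3}$ with $\mathrm{Opt}\le2h+1$ and $\mathrm{Alg}>R$. Hence the competitive ratio on six nodes is at least $1/(6\varepsilon)$ for $0<\varepsilon<1/6$, and is unbounded for $\varepsilon=0$.*

The case $\varepsilon=0$ strengthens the $\Omega(n)$ bound of [11, Theorem 1]. Both theorems extend to randomized algorithms (Corollary 3.3).

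**Upper bounds for maximum response time.** For unsplittable jobs we introduce a deterministic algorithm, *Pipelined Batching*. It does not need to know $\mathrm{Opt}$, and it takes polynomial time per round for fixed $\varepsilon$ or $\gamma$.

**Theorem 3.** *Let $\varepsilon>0$, and suppose every demand is at most $\rho\le1$ times the capacity of each of its endpoints. Pipelined Batching achieves $\mathrm{Alg}\le \mathrm{Opt}/\varepsilon+O_\varepsilon(\mathrm{Opt}^{3/4})$ without splitting jobs. It uses augmentation $1+\varepsilon+\rho$ on bipartite instances and $1+\varepsilon+2\rho$ on general instances.*

In the unit case the extra term in the augmentation can be removed, even on nonbipartite networks.

**Theorem 4.** *Let $\gamma\ge2$ be an integer. In the unit case with unsplittable jobs, Pipelined Batching with augmentation $\gamma$ achieves $\mathrm{Alg}\le \mathrm{Opt}/(\gamma-1)+O_\gamma(\mathrm{Opt}^{3/4})$. The jobs executed in each round form a union of $\gamma$ matchings.*

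By Theorem 1 with $c=1$, the constant $1/(\gamma-1)$ is optimal. Only the integer part of the augmentation can be used in this setting, so Theorem 2 rules out a bounded ratio below augmentation 2.

| Setting | Augmentation | Previous ratio | Asymptotic ratio proved here |
|---|---|---|---|
| Splittable | $1$ | $\Omega(n)$ [11] | unbounded for $n=6$ |
| Splittable | $1+\varepsilon$ | $\le 1/\varepsilon+1/\mathrm{Opt}$ [11] | exactly $1/\varepsilon$ |
| Unsplittable, unit | $2$ | $\le2$ [11] | exactly $1$ |
| Unsplittable, unit | $3$ | $\le2$ [11] | exactly $1/2$ |
| Unsplittable, unit | integer $\gamma\ge4$ | $\le1$ [11] | exactly $1/(\gamma-1)$ |
| Unsplittable, general | $4$ | $\le2$ [9] | $\le1$; $\le1/2$ if bipartite |

*Table 1: Bounds for maximum response time. The earlier unsplittable bounds have no additive term, so ours improve on them once $\mathrm{Opt}$ is sufficiently large.*

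**Techniques.** Suppose an algorithm finishes every job within $R$ rounds. In $R$ rounds, its extra capacity removes $\varepsilon R$ backlog per unit of capacity. Our adversary uses the same $R$ rounds both to add almost $F-1$ backlog per unit of capacity and to push all accumulated backlog onto a set of fresh nodes. An offline schedule can keep any one of these nodes empty, and the adversary continues from the one that is worst for the algorithm. Adding and moving backlog simultaneously is what gives the exact constant.

Our algorithm imitates Proportional Allocation with whole jobs. It cuts each batch into $K$ nearly equal parts and serves one part of every unfinished batch at a time. In the unit case, the parts must approximately preserve the number of jobs inside each odd set of nodes, in addition to the degrees.

### 1.2 Related work

Jahanjou, Rajaraman, and Stalfa [9] studied unsplittable flows on a switch and gave the LP-based batching algorithm in Table 1. Dinitz and Moseley [6] studied average response time under speed augmentation, where speed $\gamma$ allows $\gamma$ matchings per round. As noted in [11], this is more restrictive than capacity augmentation. The schedules of Theorem 4 are valid under both notions.

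Repeatedly increasing a backlog and transferring it with streams of jobs is an idea of Irani and Leung [8], adapted to ECFS in [11]. The last two stages in our proof of Theorem 2 use their transfer step. Following a shrinking set of overloaded nodes is familiar from online load balancing [3]. For maximum flow time on unrelated machines, Anand et al. [1] obtain ratio $2/\varepsilon$ at speed $1+\varepsilon$.

Chuang et al. [5] showed that a switch with speedup 2 can emulate an output-queued switch. Their model is bipartite and allows at most one arrival per input in each round. Theorem 4 needs neither assumption. Pipelined frames have also been used for switch emulation [2].

Our algorithm builds on the batching of [9, 11]. It also uses recursive halving as in Gabow [7], the grouping technique of Melen and Turner [10], and results on multigraph edge coloring [4, 13, 14].

## 2 Model

We use the model of [11]. Each node $i$ has a capacity $c_i>0$. Each job $j$ has two distinct endpoints, a demand $d_j>0$, and a release round $r_j\ge1$. We write $i\in j$ if $i$ is an endpoint of $j$, and we regard a set of jobs as a multigraph.

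A schedule with *augmentation* $\gamma$ executes at most $\gamma c_i$ demand on node $i$ in each round. A *splitting* schedule may spread a job over several rounds, while a *nonsplitting* schedule executes each job in a single round. A job finished in round $t$ has response time $t-r_j+1$. An online algorithm knows the nodes and capacities, and learns of each job at the start of its release round.

The *backlog* of a node is the total unexecuted demand of the released jobs on it. For a set $G$ of jobs, let
$$\lambda_i(G)=\frac1{c_i}\sum_{j\in G:\ i\in j}d_j .$$

The first part of the following lemma is the interval lower bound of [11].

**Lemma 2.1.** *Suppose a schedule without augmentation has maximum response time at most $F$. If the jobs of $G$ are released within $W$ consecutive rounds, then $\lambda_i(G)\le W+F-1$ for every $i$. If the instance is unit and the schedule is nonsplitting, then $G$ is a union of $W+F-1$ matchings.*

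*Proof.* The schedule executes all of $G$ within $W+F-1$ consecutive rounds. ∎

## 3 Lower Bounds with Resource Augmentation

Both lower bounds are assembled from one input sequence, which we call a *block*. Its parameters are positive integers $c,q,h,R$, and we put $k=cq$. It uses three disjoint sets of nodes of capacity $c$:
$$A=\{a_0,\dots,a_{k-1}\},\qquad B=\{b_0,\dots,b_{k-1}\},\qquad Z\ \text{ with }\ |Z|=k-1.$$
We number its rounds $0,\dots,R-1$.

> **Input Sequence 1: Block**
>
> *Stream.* In each round $t$, release one unit job on $\{a_x,b_y\}$ for every $x,y$ with $x+y\equiv t\pmod q$.
>
> *Burst.* In round 0, also release $h$ unit jobs on every pair in $A\times Z$.

Every node of $A\cup B$ receives exactly $c$ stream jobs per round. Every node of $A$ also receives $h(k-1)$ burst jobs. The next two lemmas show that an offline schedule can protect any one node of $B$, while the backlog of $A$ must be inherited by some node of $B$.

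**Lemma 3.1.** *For every $b^*\in B$, the block has a nonsplitting schedule without augmentation whose maximum response time is at most $hq+1$, and which executes every job on $b^*$ in its release round.*

*Proof.* Name the nodes of $Z$ as $z_y$, where $y$ ranges over the $k-1$ indices with $b_y\ne b^*$. Use the following schedule.

- Execute each job on $b^*$ in its release round.
- Execute every other stream job exactly $hq$ rounds after its release.
- Execute the $h$ burst jobs on $\{a_x,z_y\}$ one at a time, in the $h$ rounds $t\in\{0,\dots,hq-1\}$ with $t\equiv x+y\pmod q$.

All response times are at most $hq+1$.

To check the capacities, give the label $(x,y)$ to every job on $\{a_x,b_y\}$ or $\{a_x,z_y\}$. Jobs with this label run only in rounds $t\equiv x+y\pmod q$. No two of them run in the same round, because burst jobs run before round $hq$ and delayed stream jobs run from round $hq$ onward. For fixed $t$, the congruence has exactly $c$ solutions $y$ for each $x$, and exactly $c$ solutions $x$ for each $y$. Thus no node executes more than $c$ jobs in a round. ∎

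**Lemma 3.2.** *Suppose an instance contains a block, and no other jobs are released on $A$ during its $R$ rounds. Consider a schedule, possibly splitting, with augmentation $1+\varepsilon$ and maximum response time at most $R$. If the average backlog of $A$ just before the block is $\beta$, then at the end of the block some node of $B$ has backlog at least*
$$\beta+h(k-1)-\varepsilon cR .$$

*Proof.* During the block, each node of $A$ receives demand $cR+h(k-1)$ and executes at most $(1+\varepsilon)cR$. So the final average backlog of $A$ is at least the stated quantity.

Every job released in round 0 or earlier is finished by the end of round $R-1$. Hence all unfinished jobs on $A$ are stream jobs of this block, and each has one endpoint in $A$ and one in $B$. The total backlog of $B$ is therefore at least that of $A$. Since $|A|=|B|$, the lemma follows. ∎

We now chain blocks together, in such a way that the offline schedule needs no recovery time between them.

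*Proof of Theorem 1.* Let $R=\lceil(F-1-1/c)/\varepsilon\rceil-1$. We must force $\mathrm{Alg}>R$. If $R<1$, a single job suffices, so assume $R\ge1$. Use blocks with $q=F-1$ and $h=1$. Then $k=c(F-1)$, and the choice of $R$ gives
$$\eta:=k-1-\varepsilon cR>0 .$$
Fix an integer $P$ with $P\eta>cR$.

> **Input Sequence 2: Adversarial Input**
>
> Let $U_0$ be a set of $k^P$ nodes. For $p=0,\dots,P-1$, run the following phase of $R$ rounds.
>
> 1. Partition $U_p$ into groups of size $k$.
> 2. For all groups $A$ simultaneously, release a block on $A$, each with its own fresh sets $B$ and $Z$.
> 3. At the end of the phase, choose from each set $B$ a node with the largest backlog in the algorithm's schedule. These *survivors* form $U_{p+1}$.

The number of nodes used does not depend on the choices, so the node set can be fixed in advance. Give $U_0$ level 0, and give the fresh nodes of phase $p$ level $p+1$. Every job joins consecutive levels, so the instance is bipartite.

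*The offline schedule.* Schedule each block by Lemma 3.1, with its survivor as $b^*$. Only survivors belong to more than one block. A survivor finishes its jobs from the first of its blocks before the second begins. The block schedules therefore do not interfere, and $\mathrm{Opt}\le q+1=F$.

*The online schedule.* Suppose $\mathrm{Alg}\le R$. Let $\beta_p$ be the average backlog of $U_p$ after $p$ phases, so that $\beta_0=0$. Applying Lemma 3.2 to each group and averaging gives $\beta_{p+1}\ge\beta_p+\eta$. Thus $\beta_P\ge P\eta>cR$. But each node of $U_P$ has received total demand only $cR$, a contradiction. ∎

To use only six nodes, we spend additional time copying the survivor's backlog to nodes that can be reused.

*Proof of Theorem 2.* Call the right nodes of $K_{3,3}$ $b_0,b_1,z$. Each phase starts with a set $A$ of two left nodes, chosen arbitrarily in the first phase. Let $w$ be the third left node. The phase has three stages of $R$ rounds each.

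1. Release a block with parameters $c=1$, $q=2$, $h$, $R$ on $A$, $B=\{b_0,b_1\}$, and $Z=\{z\}$. Let $b$ be a node of $B$ with the largest backlog at the end of this stage.
2. In each round, release one job on $\{w,b\}$.
3. Fix $a\in A$. In each round, release one job on $\{a,b\}$ and one on $\{w,z\}$.

The next phase uses $\{a,w\}$ as its set $A$. We run $P$ phases, where $P(h-3\varepsilon R)>R$.

*The offline schedule.* Schedule stage 1 by Lemma 3.1 with $b^*=b$. This schedule never uses $w$, and it does not use $b$ after stage 1. Since $R\ge2h$, it finishes by the end of stage 2. All jobs of stages 2 and 3 can therefore run in their release rounds, and $\mathrm{Opt}\le2h+1$.

*The online schedule.* Suppose $\mathrm{Alg}\le R$. Then at the end of any stage, only jobs of that stage are unfinished. Also, a node that receives one job per round loses at most $\varepsilon R$ backlog over a stage. Let $\beta$ be the average backlog of $A$ at the start of a phase.

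- After stage 1, node $b$ has backlog at least $\beta+h-\varepsilon R$, by Lemma 3.2.
- After stage 2, node $b$ has backlog at least $\beta+h-2\varepsilon R$. All of it lies on $\{w,b\}$, so the same bound holds for $w$.
- After stage 3, both $b$ and $w$ have backlog at least $\beta+h-3\varepsilon R$. All the backlog of $b$ lies on $\{a,b\}$, so the same bound holds for $a$.

Thus $\beta$ grows by at least $h-3\varepsilon R$ per phase, and it exceeds $R$ after $P$ phases. But $a$ and $w$ each receive only $R$ jobs in the final stage, a contradiction.

For $\varepsilon=0$, take $h=1$ and let $R$ grow. For $0<\varepsilon<1/6$, take $R=\lceil h/(3\varepsilon)\rceil-1\ge2h$. The ratio is then at least $h/(3\varepsilon(2h+1))$, which tends to $1/(6\varepsilon)$ as $h$ grows. ∎

**Corollary 3.3.** *For every randomized online algorithm and every $\delta>0$, the lower bounds on $\mathrm{Alg}$ in Theorems 1 and 2 hold with probability at least $1-\delta$ on some fixed instance of the stated kind.*

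*Proof.* In either construction, the possible choices of the adversary give a finite family $\mathcal I$ of instances on one bipartite network. Every member has optimum at most $F$, where $F=2h+1$ for Theorem 2. Every deterministic algorithm has response time above $R$ on some member.

Concatenate $N$ independent, uniformly random members of $\mathcal I$, separated by $R+F$ empty rounds. The optimum is still at most $F$. Whether a job's response time exceeds $R$ is settled before the next member begins.

Fix the algorithm's random bits and the members drawn so far. Its treatment of the next member is then a deterministic online algorithm, so some job of that member has response time above $R$ with probability at least $1/|\mathcal I|$. Hence
$$\Pr[\mathrm{Alg}\le R]\le(1-1/|\mathcal I|)^N,$$
which is at most $\delta$ for large $N$. By averaging, the same bound holds for some fixed concatenation. ∎

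## 4 Upper Bounds for Maximum Response Time

### 4.1 Splitting Schedules

Let $J_t$ be the set of jobs that are released and unfinished at the start of round $t$. Proportional Allocation [11] executes a fraction $(1+\varepsilon)/\max_{i\in j}\lambda_i(J_t)$ of each $j\in J_t$, or the remainder of $j$ if that is smaller. Here $\lambda_i$ counts original demands. This rule uses augmentation $1+\varepsilon$.

The next lemma is the analysis of [11], with the $-1$ of Lemma 2.1 retained. We include it to show that Theorem 1 is exact.

**Lemma 4.1.** *If $\mathrm{Opt}\le F$ for an integer $F\ge2$, then Proportional Allocation has maximum response time at most $R=\lceil(F-1)/\varepsilon\rceil$.*

*Proof.* Suppose not, and let $j$ be an earliest released job with response time above $R$. Fix $t\in\{r_j,\dots,r_j+R-1\}$. Every job released by round $t-R$ was released before $j$, so it is finished before round $t$. Hence $J_t$ was released within $R$ consecutive rounds, and
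$$\lambda_i(J_t)\le R+F-1\le(1+\varepsilon)R\qquad\text{for all } i.$$
Job $j$ therefore receives a fraction at least $1/R$ in each of these $R$ rounds, a contradiction. ∎

**Corollary 4.2.** *For splittable jobs, $\varepsilon>0$, and integer $F\ge2$, the best online guarantee with augmentation $1+\varepsilon$ over all instances with $\mathrm{Opt}\le F$ is exactly $\lceil(F-1)/\varepsilon\rceil$.*

*Proof.* Combine Lemma 4.1 with Theorem 1 for large $c$, using that the ceiling function is left-continuous. ∎

### 4.2 Pipelined Batching

From now on, $F=\mathrm{Opt}$. The algorithm uses two subroutines, which we supply in Sections 4.3 and 4.4.

- **Halve** partitions a set of jobs into two sets. For $K$ a power of two, $\log_2K$ levels of halving partition a set $G$ into $K$ sets, which we call its *$K$-parts*.
- **Pack** schedules a set $H$ of released jobs, without splitting, in $\ell(H)\ge1$ rounds.

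We say that the subroutines have *rate* $s>1$ if the following holds for a constant $C$ depending only on $s$. Take at most $K$ disjoint sets of jobs, all released within the same $W$ consecutive rounds, and let $H$ be the union of one $K$-part of each. Then
$$s\,\ell(H)\le\frac{W+F}{K}+C\left(\sqrt{W+F}+K\right).\tag{1}$$

> **Algorithm 1: Pipelined Batching**
>
> Set $K=1$. Starting in round 1, run consecutive *epochs* as follows.
>
> 1. Form a new batch from all unbatched jobs released up to and including the current round. Cut it into its $K$-parts.
> 2. Let $H$ be the union of one unused part from every batch that still has one.
> 3. While $\ell(H)>K^3$: halve every unused part, double $K$, and choose $H$ again as in step 2.
> 4. Execute $H$ in $\ell(H)$ rounds using Pack, and mark its parts as used.

Empty batches and empty parts are treated like all others. A batch is *live* while it has an unused part, and its unused parts are always $K$-parts for the current $K$.

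Let $K_e$ be the value of $K$ in step 4 of epoch $e$, and let $\ell_e\le K_e^3$ be the length of that epoch. Put $\ell_0=1$. The batch formed in epoch $e$ collects the releases of a window of $\ell_{e-1}$ rounds, ending with the first round of epoch $e$. These windows are consecutive.

Give each $K$-part weight $1/K$. Halving preserves total weight, and every live batch gives up one part per epoch. So if a batch is formed in epoch $a$ and its last part is used in epoch $b$, then
$$\sum_{e=a}^{b}\frac1{K_e}=1.\tag{2}$$

We first bound $K$ and then the response time. The constants in both lemmas depend only on $s$.

**Lemma 4.3.** *Suppose the subroutines have rate $s>1$. Whenever the test in step 3 is evaluated, at most $K$ batches are live. Moreover, $K=O(F^{1/4})$ at all times.*

*Proof.* Consider a test in epoch $e$, and let the oldest live batch come from epoch $a$. This batch has $e-a$ used parts, each of weight at least $1/K$, and at least one unused part of weight $1/K$. Hence $e-a+1\le K$, which proves the first claim.

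The live batches were released within $\ell_{a-1}+\dots+\ell_{e-1}\le K^4$ consecutive rounds. If $K$ is doubled at this test, then (1) gives
$$sK^3<\frac{K^4+F}{K}+C\left(K^2+\sqrt F+K\right),$$
and so
$$(s-1)K^4<F+CK\sqrt F+2CK^3 .$$
One of the three terms on the right exceeds $(s-1)K^4/3$. The three cases give $K=O(F^{1/4})$, $K=O(F^{1/6})$, and $K=O(1)$, respectively. Thus $K$ is doubled only while it is $O(F^{1/4})$. In particular, step 3 terminates. ∎

**Lemma 4.4.** *If the subroutines have rate $s>1$, then $\mathrm{Alg}\le F/(s-1)+O(F^{3/4})$.*

*Proof.* Let $K_*=O(F^{1/4})$ be the largest value of $K$. For a batch formed in epoch $a$ and last served in epoch $b$, define its *span* as $\ell_{a-1}+\ell_a+\dots+\ell_b$. The span bounds the response time of every job in the batch. By (2), we have $b-a+1\le K_*$. So the largest span $T$ exists and satisfies
$$T\le(K_*+1)K_*^3=O(F).$$

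In any epoch $e$, the release windows of the live batches together cover no more rounds than the span of the oldest live batch. We may therefore apply (1) with $W=T$, which gives
$$s\,\ell_e\le\frac{T+F}{K_e}+O(\sqrt F).$$

Take a batch of span $T$, and sum this inequality over its epochs $a,\dots,b$. There are at most $K_*$ of them, so (2) yields
$$s\,(T-\ell_{a-1})\le T+F+O(F^{3/4}).$$
Since $\ell_{a-1}\le K_*^3=O(F^{3/4})$, we conclude that $(s-1)T\le F+O(F^{3/4})$. ∎

When each job fits within the capacities of its endpoints, $F$ is at most the number of jobs. Lemma 4.3 then shows that, for fixed $s$, each epoch makes polynomially many calls to the subroutines.

### 4.3 General Demands and Capacities

Assume $d_j\le\rho c_i$ whenever $i\in j$, where $\rho\le1$. Put $\kappa=1$ for bipartite instances and $\kappa=2$ otherwise. We use two classical decompositions, both computable in polynomial time.

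- By König's theorem, a bipartite multigraph of maximum degree at most $\ell$ splits into $\ell$ matchings.
- By Petersen's theorem [12], any multigraph of maximum degree at most $2\ell$ splits into $\ell$ subgraphs of maximum degree at most 2.

The bipartite case of the next lemma is the argument of Melen and Turner [10].

**Lemma 4.5.** *For every integer $\ell\ge1$, a set $H$ of jobs can be partitioned in polynomial time into $H_1,\dots,H_\ell$ such that $\lambda_i(H_t)\le\lambda_i(H)/\ell+\kappa\rho$ for all $i$ and $t$.*

*Proof.* At each node, sort the incident jobs by nonincreasing demand. Cut the list into consecutive groups of $\kappa\ell$ jobs, where the last group may be smaller, and replace the node by one copy per group. The resulting multigraph has maximum degree at most $\kappa\ell$, and it is bipartite if $H$ is. Split it into $\ell$ subgraphs of maximum degree at most $\kappa$.

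Each subgraph $H_t$ contains at most $\kappa$ jobs from each group at node $i$. The first group contributes at most $\kappa\rho$ to $\lambda_i(H_t)$. Every job in a later group has demand at most the average demand in the preceding group, which is full. So that later group contributes at most a $1/\ell$ fraction of the preceding group's total. Summing over the groups proves the bound. ∎

*Proof of Theorem 3.* Let Halve apply Lemma 4.5 with $\ell=2$. Each halving divides $\lambda_i$ by two and adds at most 2. Hence every $K$-part $Q$ of a set $G$ satisfies
$$\lambda_i(Q)\le\lambda_i(G)/K+4.\tag{3}$$

Put $s=1+\varepsilon$. Let Pack apply Lemma 4.5 with
$$\ell(H)=\max\left\{1,\ \left\lceil \max_i\lambda_i(H)/s\right\rceil\right\}$$
and execute one class per round. This uses augmentation at most $1+\varepsilon+\kappa\rho$.

For $H$ as in (1), Lemma 2.1 and (3) give $\lambda_i(H)\le(W+F)/K+4K$. Therefore $s\,\ell(H)\le(W+F)/K+4K+s$. The subroutines have rate $s$, and Lemma 4.4 completes the proof. ∎

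This proof uses only the first part of Lemma 2.1. Theorem 3 therefore holds even if the offline optimum may split jobs.

### 4.4 Unit Demands and Capacities

In the unit case we pack by edge coloring. For a multigraph $H$, let $\Delta(H)$ be its maximum degree and $\chi'(H)$ its chromatic index. Let $e_H(S)$ be the number of edges inside a node set $S$, and put
$$\omega(H)=\max_{|S|\ge3\text{ odd}}\frac{2e_H(S)}{|S|-1},$$
with $\omega(H)=0$ if there is no such set. We need the following published results.

**Lemma 4.6.**

*(a) (Scheide [14]; Chen, Yu, and Zang [4].) Every loopless multigraph satisfies $\chi'\le\max\{\Delta+\sqrt{\Delta/2},\ \lceil\omega\rceil\}$.*

*(b) (Sanders and Steurer [13].) A proper edge coloring with at most $\chi'+\sqrt{9\chi'/2}$ colors can be found in polynomial time.*

*Proof of Theorem 4.* Let Pack color $H$ by Lemma 4.6(b) and execute $\gamma$ color classes per round, taking at least one round. Each round is then a union of $\gamma$ matchings.

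Let Halve first pair up parallel jobs as far as possible and give one job of each pair to each half. The remaining jobs form a simple graph, which it splits by Lemma 4.5 with $\ell=2$. Inequality (3) still holds.

In addition, if a pair of nodes carries $\mu$ jobs, then it carries at most $(\mu+1)/2$ jobs in each half. Write $\mu_G(u,v)$ for the number of jobs of $G$ on $\{u,v\}$. Every $K$-part $Q$ of $G$ then satisfies
$$\mu_Q(u,v)\le\mu_G(u,v)/K+1.\tag{4}$$

We verify (1) with $s=\gamma$. Let $G$ be the union of the at most $K$ sets from which $H$ is drawn, and put $X=W+F$. By Lemma 2.1, $G$ is a union of at most $X$ matchings. Hence $\Delta(H)\le\chi'(H)\le X$, and (3) gives
$$\Delta(H)\le X/K+4K .$$

Let $S$ be a node set of odd size $\sigma\ge3$. A matching has at most $(\sigma-1)/2$ edges inside $S$, so $2e_G(S)/(\sigma-1)\le X$. Summing (4) over the $\binom\sigma2$ pairs in $S$ and over the parts in $H$ gives
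$$\frac{2e_H(S)}{\sigma-1}\le\frac XK+\sigma K.\tag{5}$$
Counting degrees instead gives
$$\frac{2e_H(S)}{\sigma-1}\le\Delta(H)+\frac{\Delta(H)}{\sigma-1}\le\frac XK+\frac{2X}{\sigma K}+6K.\tag{6}$$

Use (5) when $\sigma K\le\sqrt X$, and (6) otherwise. This shows that $\omega(H)\le X/K+2\sqrt X+6K$. By Lemma 4.6(a) and our two bounds on $\Delta(H)$,
$$\chi'(H)\le X/K+2\sqrt X+6K+1 .$$

The coloring of Lemma 4.6(b) uses at most $3\sqrt X$ further colors. Therefore
$$\gamma\,\ell(H)\le X/K+5\sqrt X+6K+1+\gamma,$$
which implies (1) with $C=\gamma+7$. Lemma 4.4 now gives the theorem. ∎

## 5 Discussion and Open Problems

For maximum response time, the tradeoff with resource augmentation is now known exactly for splittable jobs and asymptotically for unsplittable unit jobs. In both settings, augmentation 2 is necessary and sufficient for asymptotic ratio 1.

Three questions remain about this objective. First, we do not know how far the additive term in Theorem 4 can be reduced. In particular, does augmentation 2 allow $\mathrm{Alg}\le\mathrm{Opt}$ on every unsplittable unit instance? Second, for general unsplittable demands, Theorems 1 and 3 differ by $\rho$ or $2\rho$ in the augmentation. Third, Theorem 1 uses a number of nodes exponential in the number of phases, while Theorem 2 loses a factor of six. It would be interesting to know whether the constant in the ratio $1/\varepsilon$ can be improved on every fixed network.
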